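# Minimax Regret for Semi-Markov Decision Processes over General Duration and Reward Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning in a communicating semi-Markov decision process (SMDP), where each decision takes a random time and the goal is to maximize reward per unit time. Duration, reward and next state may be arbitrarily dependent, and the first two may be heavy-tailed. Suppose there are $S$ states and $A$ actions, the diameter is $D$, and each duration $X$ satisfies $\mathbb E X^p\le v\,\mathbb E X$ for some $p\in(1,2]$. We show that for a large time budget $B$, the minimax regret is $\sqrt{DSAB}+(SA)^{1-1/p}(vB)^{1/p}$ up to logarithmic factors. For durations at most $X_{\max}$, the minimax regret after $n$ decisions is $\tilde\Theta(\sqrt{(D+X_{\max})X_{\max}SAn})$ for large $n$. This closes a gap left open by Fruit and Lazaric (2017). Our algorithm tests one residual that combines duration, reward and next state, and it needs no knowledge of the diameter.

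## 1 Introduction

SMDPs are the standard model for decisions of unequal length, with uses in queueing control, maintenance and reinforcement learning with options (Puterman, 1994; Sutton et al., 1999). The minimax regret of average-reward MDPs is known up to logarithms, but that of SMDPs has remained open. For durations at most $X_{\max}$, Fruit and Lazaric (2017) proved the bounds
$$\tilde O\big((D\sqrt S+X_{\max})\sqrt{SAn}\big)\quad\text{and}\quad\Omega\big((\sqrt D+\sqrt{X_{\max}})\sqrt{SAn}\big),$$
and left the gap as an open question. Their algorithm has separate confidence sets for rewards, durations and transitions, and it requires light tails.

We start from an idea of Cayci, Eryilmaz and Srikant (2020) for bandits with a random cost $X$ and reward $R$. They remove the part of the reward that the cost explains. The variance in their regret bound equals $\mathrm{Var}(R-r^*X)$, where $r^*$ is the optimal reward rate. In an SMDP the next state $Y$ explains a further part, which leaves the residual $R-r^*X+h^*(Y)$, where $h^*$ is the optimal bias. We show that a one-sided test on this residual suffices for optimal learning. Mean durations never have to be estimated.

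### 1.1 Main Contributions

1. **Testing the residual:** The algorithm `UCB-R` has a regret bound for every communicating SMDP with finite means. Its leading term depends only on the dispersion of the residual (Section 4.2).
2. **Problem-dependent regret:** With bounded rewards and finite-variance durations, the same algorithm has $O(\log^2B)$ regret on each instance (Section 4.3).
3. **Minimax rates:** We prove matching lower bounds for heavy-tailed and for bounded durations (Section 5). Neither bound of Fruit and Lazaric is tight. The match is up to logarithms and holds beyond an explicit polynomial horizon.

### 1.2 Related Work

Fruit et al. (2017) extend the approach of Fruit and Lazaric to options with unknown tail parameters by using their inner Markov structure. Gao and Zhou (2022) prove logarithmic regret for exponential durations, and Drappo et al. (2023) treat finite horizons. Zhuang and Sui (2021) allow heavy-tailed rewards in MDPs, with a bound that contains $DS\sqrt{AB}$.

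For average-reward MDPs, the lower bound is due to Jaksch et al. (2010). Zhang and Ji (2019) matched it, and Boone and Zhang (2024) did so tractably. Zamir et al. (2026) give variance-dependent bounds, whose lower-order term is quadratic in the bias span when the span is unknown. The usual conversion of an SMDP to an MDP requires the mean durations, so these results do not transfer directly.

Several of our tools are borrowed. The test statistic is that of Honda and Takemura (2015), controlled by a portfolio bound (Cover and Ordentlich, 1996; Agrawal et al., 2021). Genalti et al. (2024) showed that a one-sided condition on the optimal arm permits adaptation to heavy tails. The comparison of an optimistic value function with the true one, and the use of monotone bonuses, follow Azar et al. (2017) and Zhang et al. (2021). Our planner resembles value iteration for energy games (Brim et al., 2011). The passage from a budget to a deterministic number of decisions follows Cayci et al. (2020).

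## 2 System Setup

Playing a state-action pair $z=(s,a)$ produces a duration $X\ge0$, a reward $R\ge0$ and a next state $Y$. The triple is drawn afresh from an unknown joint law and is then observed. We write $\mathbb E_z$ for expectation under this law, and assume
$$0<\tau_z:=\mathbb E_zX<\infty,\qquad \mathbb E_zR\le\tau_z .$$
The second condition normalizes a known bound on the reward rate to one.

Let $D(s,s')$ be the least expected time needed to reach $s'$ from $s$. We assume that all these times are at most some $D\in(0,\infty)$. Let $\Gamma\le S$ be the largest number of possible next states of a pair. Put $\tau_{\max}=\max_z\tau_z$ and $\mu_*=\min_z\mathbb E_z\min\{X,1\}$.

In such an SMDP the optimal reward rate $r^*\in[0,1]$ and a bias function $h^*$ satisfy
$$h^*(s)=\max_a\mathbb E_{s,a}[R-r^*X+h^*(Y)]\tag{1}$$
(Puterman, 1994, Chapter 11; Fruit and Lazaric, 2017). We normalize $\max h^*=0$ and put $H=-\min h^*$.

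An admissible policy $\pi$ chooses $z_t=(s_t,a_t)$ from past observations, possibly at random, and $s_{t+1}=Y_t$. It runs for $N=\min\{n:X_1+\dots+X_n\ge B\}$ decisions. Its regret under the budget, and its regret after $n$ decisions, are
$$\mathrm{Reg}_\pi(B)=r^*B-\mathbb E\sum_{t\le N}R_t,\qquad \mathrm{Reg}^n_\pi=\mathbb E\sum_{t\le n}(r^*X_t-R_t).$$
The second is the criterion of Fruit and Lazaric. Throughout, $\lesssim$ and $\gtrsim$ hide universal constants.

## 3 Approximation of the Oracle

The benchmark $r^*B$ is close to the reward of the best policy that knows the model.

**Proposition 1 (Optimality Gap).** *Suppose $\mathbb E_zX^p\le v\tau_z$ for all $z$, where $p>1$ and $(vB)^{1/p}\le B/2$. Then*
$$\Big|\sup_\pi\mathbb E\sum_{t\le N}R_t-r^*B\Big|\le H+2(vB)^{1/p}.$$

*Proof.* See Appendix A. ∎

Our upper bounds under this moment condition therefore also hold against the oracle.

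## 4 An Algorithm for Unknown Dynamics

### 4.1 Preliminaries: Residual Testing

Define the residual, its gap and its variance by
$$Z=R-r^*X+h^*(Y),\qquad\Delta_z=h^*(s)-\mathbb E_zZ\ge0,\qquad\sigma_z^2=\mathrm{Var}_z(Z).$$
The variance may be infinite. For $\theta>0$ we therefore also use the finite quantity
$$\psi_z(\theta)=\mathbb E_z\phi_\theta(Z-\mathbb E_zZ),\qquad\phi_\theta(x)=\min\{\theta x^2,|x|\}.$$

A *flow* is a nonzero vector $\mu\ge0$ with $\sum_a\mu_{s,a}=\sum_z\mu_z\mathbb P_z(Y=s)$ for every $s$. For a nonnegative function $c$ on pairs, let
$$\langle c\rangle=\max_{\text{flows }\mu}\frac{\sum_z\mu_zc_z}{\sum_z\mu_z\tau_z}.$$
This is the largest long-run rate at which a policy can accumulate $c$.

Fix $b,L>0$ and numbers $w_1,\dots,w_m\le b$. Call $y\le0$ *plausible* if
$$\max_{\lambda\in[0,1]}\prod_{i=1}^m\Big(1+\lambda\frac{y-w_i}{b-y}\Big)\le e^L,\tag{2}$$
and let $U$ be the largest plausible value.

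**Proposition 2 (Residual Test).** *The plausible values form the interval $(-\infty,U]$, and $U$ is nondecreasing in each $w_i$. If the $w_i$ are i.i.d. and $y\le\min\{0,\mathbb Ew_1\}$, then $\mathbb P(U<y)\le(m+1)e^{-L}$.*

*Proof.* See Appendix B. ∎

The test needs no bound on the lower tail, which is where long durations appear.

### 4.2 General Durations: Algorithm `UCB-R`

The inputs are a clipping level $b>0$ and a confidence level $\delta\in(0,1)$. Let $m_z$ be the largest power of two not exceeding the number of plays of $z$, with $m_z=0$ before the first play. A new *phase* begins whenever some $m_z$ changes.

For $r\in[0,1]$ and a function $h\le0$ on states, let $U_z(r,h)$ be the value $U$ computed from the first $m=m_z$ samples of $z$, with
$$w_i=\min\{R_i-rX_i+h(Y_i),\,b\},\qquad L=L_m:=\log(20S^2Am^2/\delta).$$
Put $U_z=0$ if $m_z=0$. By Proposition 2, $U_z$ is nonincreasing in $r$ and nondecreasing in $h$.

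At the start of each phase, set $\varepsilon=b/(1+\sum_zm_z)$, let $\hat X$ be the longest duration observed (initially $0$), and run Plan.

> **Sweep$(r)$.** Start from $h=0$. While some state has $\max_aU_{s,a}(r,h)<h(s)-\varepsilon$, replace $h(s)$ by this maximum. Stop with *failure* as soon as $h$ is negative at every state. If the loop ends without failure, return $h$.
>
> **Plan.** Start from $r^-=0$, $r^+=1$ and $h=0$. While $(r^+-r^-)\hat X>\varepsilon$, run Sweep at the midpoint. On failure, move $r^+$ to the midpoint. Otherwise, move $r^-$ there and keep the returned $h$. During the phase, play a fixed action in $\arg\max_aU_{s,a}(r^-,h)$ at each state $s$.

Evaluating $U_z$ takes two nested one-dimensional searches. Every sweep terminates, and with probability $1-\delta$ each makes at most $SD/\varepsilon+1$ updates (Appendix C.2).

To measure the effect of clipping, let $\eta$ be the least number in $[0,r^*]$ such that each state $s$ has an action $a_s$ with
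$$\mathbb E_{s,a_s}\min\{Z+\eta X,\,b\}\ge h^*(s).\tag{3}$$
Put $\eta=r^*$ if there is no such number. Since $Z+\eta X\le R$ whenever $\eta\le r^*$, (1) gives
$$\eta\le\max_z\mathbb E_z(R-b)^+/\tau_z.\tag{4}$$
Also, $\eta=0$ if each state has a maximizer in (1) for which $Z\le b$ almost surely.

For $B\ge3$, write
$$\ell=\log^2(SAB/\mu_*),\qquad J=SA\ell,\qquad Q=(b+\tau_{\max}+\Gamma D)J+1.$$

**Theorem 1 (Regret Upper Bound for `UCB-R`).** *For $\delta=1/B$ and every $b>0$,*
$$\mathrm{Reg}(B)\lesssim\inf_{\theta>0}\big\{\langle\psi(\theta)\rangle B+J/\theta\big\}+\eta B+Q.$$
*This implies the following bounds.*

1. ***Finite variance:*** *If every $\sigma_z$ is finite, then*
$$\mathrm{Reg}(B)\lesssim\sqrt{\langle\sigma^2\rangle JB}+\eta B+Q.$$
2. ***Heavy tails:*** *If $\mathbb E_z|R-r^*X|^p\le v\tau_z$ for all $z$ and some $p\in(1,2]$, then*
$$\mathrm{Reg}(B)\lesssim\sqrt{r^*HJB}+J^{1-1/p}(vB)^{1/p}+\eta B+Q.$$

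*Proof.* Appendix C bounds the sum of the gaps with high probability. Appendix D converts this bound into regret. ∎

**Remark 1.** Theorem 1 has several consequences.

- If rewards are at most $b$, then $\eta=0$. The algorithm then adapts to all $p$ and $v$ at once.
- If the residual of each pair is deterministic, the regret is $O(Q)$, even when $X$ and $R$ have infinite variance.
- If durations have finite variance and rewards have a moment of order above two, take $b=\sqrt B/\log^3B$. Then $\eta B+Q=o(\sqrt B)$, and no moment needs to be known.
- For an MDP with rewards in $[0,1]$, the regret is $\tilde O(\sqrt{\langle\sigma^2\rangle SAB}+(1+\Gamma D)SA)$, with no knowledge of $H$ or $D$.

### 4.3 Problem-Dependent Regret

Under a deterministic stationary policy, call a state *active* if the policy, started there, plays a positive-gap pair with positive probability. Run the policy until it is about to play such a pair or reaches an inactive state. Let $\kappa$ be the largest expected sum of $\sigma_z^2$ over such a run, among all such policies and starting states. It is finite when all $\sigma_z$ are finite. Let $\Delta_{\min}$ be the least positive gap, or $\infty$ if there is none.

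**Theorem 2 (Problem-Dependent Bound for `UCB-R`).** *If $\delta=1/B$, $\eta=0$ and all $\sigma_z$ are finite, then*
$$\mathrm{Reg}(B)\lesssim\ell\sum_{z:\Delta_z>0}\frac{\sigma_z^2}{\Delta_z}+\ell\sum_{z:\Delta_z=0}\frac{\kappa}{\Delta_{\min}}+Q.$$

*Proof.* See Appendix E. ∎

For $S=1$ we have $\kappa=0$, and the first sum is the coefficient found by Cayci et al. (2020).

## 5 Regret Lower Bounds for Admissible Policies

We consider two classes of SMDPs with $S$ states, $A$ actions and diameter at most $D$.

- In $\mathcal M_p(v)$, we require $X\ge1$, $R\le X$ and $\mathbb E_zX^p\le v\tau_z$. The first two conditions hold for options over an MDP with rewards in $[0,1]$.
- In $\mathcal M_\infty(X_{\max})$, we require $1\le X\le X_{\max}$ and $R\le X_{\max}$. This is the bounded model of Fruit and Lazaric.

**Theorem 3 (Regret Lower Bound).** *Let $S,A\ge10$, and let $D\ge D_0:=20\lceil\log_AS\rceil$ be an integer. Fix any admissible policy $\pi$.*

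1. *For $p\in(1,2]$, $v\ge2$ and integer $B\ge DSA$, some member of $\mathcal M_p(v)$ with $R\le1$ has*
$$\mathrm{Reg}_\pi(B)\gtrsim\min\big\{B,\ \sqrt{DSAB}+(SA)^{1-1/p}(vB)^{1/p}\big\}.$$
2. *For $n\ge SA\max\{D,X_{\max}^2\}$, some member of $\mathcal M_\infty(X_{\max})$ has*
$$\mathrm{Reg}^n_\pi\gtrsim\sqrt{(D+X_{\max})X_{\max}SAn/D_0}.$$

*Proof.* See Appendix F. ∎

**Corollary 1 (Minimax Regret).** *Under the conditions of Theorem 3, the following hold up to logarithmic factors, and `UCB-R` attains both rates.*

1. *For $B\ge DS^3A$, the minimax value of $\mathrm{Reg}(B)$ over $\mathcal M_p(v)$ is*
$$\min\big\{B,\ \sqrt{DSAB}+(SA)^{1-1/p}(vB)^{1/p}\big\}.$$
2. *For $n\ge SA\max\{DS^2,X_{\max}^2\}$, the minimax value of $\mathrm{Reg}^n$ over $\mathcal M_\infty(X_{\max})$ is*
$$\sqrt{(D+X_{\max})X_{\max}SAn}.$$

*Proof.* See Appendix G. ∎

**Remark 2 (Optimality of `UCB-R`).** The price of heavy tails is additive and does not involve the diameter. In the bounded model with $D\ge X_{\max}$, the previous upper bound is too large by a factor $\sqrt{DS/X_{\max}}$, and the previous lower bound is too small by a factor $\sqrt{X_{\max}}$, up to logarithms.

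## 6 Conclusions

We determined the minimax regret of communicating SMDPs up to logarithmic factors, for both heavy-tailed and bounded durations. The algorithm uses one monotone test on the joint residual, which lets it benefit from correlations without estimating them. We have not determined the rate for $B<DS^3A$. Our proof also relies on $X\ge0$, so it does not cover the negative costs that Cayci et al. allow for bandits.

## References

- S. Agrawal, S. Juneja and W. Koolen. Regret minimization in heavy-tailed bandits. COLT, 2021.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- M. Azar, I. Osband and R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
- V. Boone and Z. Zhang. Achieving tractable minimax optimal regret in average reward MDPs. NeurIPS, 2024.
- L. Brim, J. Chaloupka, L. Doyen, R. Gentilini and J.-F. Raskin. Faster algorithms for mean-payoff games. *Formal Methods in System Design*, 2011.
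- S. Bubeck, N. Cesa-Bianchi and G. Lugosi. Bandits with heavy tail. *IEEE Trans. Inf. Theory*, 2013.
- S. Cayci, A. Eryilmaz and R. Srikant. Budget-constrained bandits over general cost and reward distributions. AISTATS, 2020.
- T. Cover and E. Ordentlich. Universal portfolios with side information. *IEEE Trans. Inf. Theory*, 1996.
- G. Drappo, A. Metelli and M. Restelli. An option-dependent analysis of regret minimization algorithms in finite-horizon semi-Markov decision processes. arXiv:2305.06936, 2023.
- R. Fruit and A. Lazaric. Exploration–exploitation in MDPs with options. AISTATS, 2017.
- R. Fruit, M. Pirotta, A. Lazaric and E. Brunskill. Regret minimization in MDPs with options without prior knowledge. NeurIPS, 2017.
- X. Gao and X. Y. Zhou. Logarithmic regret bounds for continuous-time average-reward Markov decision processes. arXiv:2205.11168, 2022.
- G. Genalti, L. Marsigli, N. Gatti and A. Metelli. $(\epsilon,u)$-adaptive regret minimization in heavy-tailed bandits. COLT, 2024.
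- J. Honda and A. Takemura. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. *JMLR*, 2015.
- T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
- M. Puterman. *Markov Decision Processes*. Wiley, 1994.
- R. Sutton, D. Precup and S. Singh. Between MDPs and semi-MDPs. *Artificial Intelligence*, 1999.
- G. Zamir, M. Zurek and Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. Preprint, 2026.
- Z. Zhang and X. Ji. Regret minimization for reinforcement learning by evaluating the optimal bias function. NeurIPS, 2019.
- Z. Zhang, X. Ji and S. Du. Is reinforcement learning more difficult than bandits? COLT, 2021.
- V. Zhuang and Y. Sui. No-regret reinforcement learning with heavy-tailed rewards. AISTATS, 2021.

## A Proof of Proposition 1

We first collect some standard facts.

**Lemma 1.** *Fix a policy and a stopping time $M$ with finite mean, and put $T=\mathbb E\sum_{t\le M}X_t$. Then:*

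- *(a) $\big|r^*T-\mathbb E\sum_{t\le M}R_t-\mathbb E\sum_{t\le M}\Delta_{z_t}\big|\le H$.*
- *(b) $H\le D$, and $\mathbb E\sum_{t\le M}c_{z_t}\le\langle c\rangle(T+D)$ for every $c\ge0$.*
- *(c) $\langle\mathrm{Var}(h^*(Y))\rangle\le2r^*H$.*
- *(d) $\mathbb EN\le(B+1)/\mu_*$.*

*Proof.* (a) We have $\mathbb E_z[r^*X-R]=\Delta_z+\mathbb E_zh^*(Y)-h^*(s)$. Apply optional stopping, and note that the $h^*$ terms telescope.

(b) By linear programming duality, some $f$ satisfies
$$c_z\le\langle c\rangle\tau_z+f(s)-\mathbb E_zf(Y)\quad\text{for all }z.$$
Since $c\ge0$, summing along a fastest route from $s$ to $s'$ gives $f(s')-f(s)\le\langle c\rangle D$. Summing up to $M$ then gives the second claim. The same route argument applied to (1) gives $H\le r^*D\le D$.

(c) Let $u=-h^*\in[0,H]$. By (1), $\mathbb E_zu(Y)\ge u(s)-r^*\tau_z$. Hence
$$\mathrm{Var}_z(u(Y))\le\mathbb E_z(u(Y)-u(s))^2\le\mathbb E_zu(Y)^2-u(s)^2+2r^*H\tau_z.$$
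The squared terms cancel when summed against a flow.

(d) For every $n$, $\mu_*\mathbb E[N\wedge n]\le\mathbb E\sum_{t\le N\wedge n}\min\{X_t,1\}\le B+1$. ∎

Now take $M=N$, so that $B\le T<\infty$. By (a), a policy that plays maximizers in (1) earns at least $r^*B-H$, and every policy earns at most $r^*T+H$. Moreover,
$$T-B\le\mathbb EX_N\le\Big(\mathbb E\sum_{t\le N}X_t^p\Big)^{1/p}\le(vT)^{1/p}\le(vB)^{1/p}\,T/B.$$
The last expression is at most $T/2$, so $T\le2B$. Substituting back gives $T-B\le2(vB)^{1/p}$. ∎

## B Proof of Proposition 2

Put $u_i=(b-w_i)/(b-y)\ge0$. The $i$th factor in (2) is $1-\lambda+\lambda u_i$. It is continuous and nondecreasing in $y$, nonincreasing in $w_i$, and at most one if $y\le w_i$. This proves the first statement.

Let $e_j$ be the average of $\prod_{i\in I}u_i$ over all sets $I$ of size $j$. The product in (2) equals
$$\sum_{j=0}^m\binom mj\lambda^j(1-\lambda)^{m-j}e_j\le\sum_{j=0}^me_j.$$
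If $y\le\mathbb Ew_1$, then $\mathbb Eu_i\le1$, so $\mathbb Ee_j\le1$ by independence. Markov's inequality finishes the proof. ∎

## C An Upper Bound for the Sum of Gaps

Call step $t$ active if $s_t$ is active under the policy of the current phase, in the sense of Section 4.3. Inactive steps have zero gap, and the active steps form an initial segment of each phase. Put $\Lambda_n=L_n\log_2(4n)$.

**Proposition 3.** *Fix numbers $\theta_z>0$. With probability at least $1-\delta$, for all $n\ge1$,*
$$\sum_{t\le n}\Delta_{z_t}\le\sum_{\substack{t\le n\\t\text{ active}}}\big(8\psi_{z_t}(\theta_{z_t})+34\eta\tau_{z_t}\big)+C\Lambda_n\sum_z\Big(\frac1{\theta_z}+b+\tau_{\max}+\Gamma D\Big),\tag{5}$$
*where $C$ is a universal constant.*

Let $K=b+\tau_{\max}+2D$. We may assume $\theta_z\le1/(64K)$. Lowering $\theta_z$ to this value does not increase $\psi_z$, and it adds at most $64K$ to $1/\theta_z$. Write $r^\circ=r^*-\eta$ and $Z^\circ=Z+\eta X$.

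### C.1 The Good Event

Generate an i.i.d. sequence of samples for each pair in advance. Fix $z=(s,a)$ and $m\in\{1,2,4,\dots\}$, and abbreviate $\theta=\theta_z$ and $L=L_m$. Let $P$ be the law of $Y$ and $\hat P$ its empirical law on the first $m$ samples. Put
$$\xi_i=\min\{Z_i^\circ-\mathbb E_zZ^\circ,\,K\}.$$
The good event requires the following for all $z$ and $m$.

- **(E1)** If $\eta<r^*$ and $a=a_s$, then $U_z(r^\circ,h^*)\ge h^*(s)$.
- **(E2)** If $a$ begins a fastest route from $s$ to $s'\ne s$, then $U_z(1,-D(\cdot,s'))\ge-D(s,s')$.
- **(E3)** $-\sum_{i\le m}\log(1-\theta\xi_i)\le2m\theta(\psi_z(\theta)+4\eta\tau_z)+L$.
- **(E4)** $|\hat P(s')-P(s')|\le\sqrt{2P(s')L/m}+L/m$ for all $s'$.

Proposition 2 applies to (E1) by (3). It applies to (E2) because there $w_i\ge-X_i-D(Y_i,s')$, and the right side has mean $-D(s,s')$. Together these two conditions fail with probability at most $S(m+1)e^{-L}$.

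For (E3), use $(1-x)^{-1}\le1+x+2\min\{x^2,|x|\}$ for $x\le1/2$. We have $\mathbb E\xi_i\le0$ and $|\xi_i|\le|Z_i^\circ-\mathbb E_zZ^\circ|$. Also, $\phi_\theta$ is 2-Lipschitz and $\mathbb E_z|X-\tau_z|\le2\tau_z$. Therefore
$$\mathbb E(1-\theta\xi_i)^{-1}\le1+2\theta\big(\psi_z(\theta)+4\eta\tau_z\big).$$
By independence and Markov's inequality, (E3) fails with probability at most $e^{-L}$.

By Bernstein's inequality, (E4) fails with probability at most $2Se^{-L}$. The total for each $(z,m)$ is at most $5Sme^{-L_m}$. Summing over $z$ and $m$ shows that the good event has probability at least $1-\delta/2$.

### C.2 The Planner

**Lemma 2.** *On the good event, the output $(r^-,h)$ of each phase satisfies:*

- *(a) $h(s)-\varepsilon$ is plausible for the action chosen at $s$;*
- *(b) $-D\le h\le0$;*
- *(c) $r^-X_i\ge r^\circ X_i-\varepsilon$ for every sample used in the phase.*

*Proof.* (a) This is the stopping condition of Sweep. It also holds for the initial pair $(0,0)$, where all $w_i\ge0$ and hence $U_z=0$.

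(b) At any stage of a sweep before failure, some $s'$ has $h(s')=0$ and so has never been updated. The inequality $h\ge-D(\cdot,s')$ holds initially. By monotonicity and (E2), it is preserved by each update of a state other than $s'$.

(c) This is immediate if $r^\circ=0$. Otherwise, consider a sweep with $r\le r^\circ$. The inequality $h\ge h^*$ holds initially, and by monotonicity and (E1) it is preserved by each update. Since $\max h^*=0$, the sweep cannot fail. Thus $r^+\ge r^\circ$ throughout the bisection, and its stopping condition gives (c). ∎

Each update lowers a coordinate by more than $\varepsilon$, so the proof of (b) bounds the number of updates by $SD/\varepsilon+1$. Sweeps terminate off the good event as well. Indeed, (2) gives $|U_z|\le e^{-L/m}(b+\hat X+\|h\|_\infty)$, which keeps $h$ bounded.

### C.3 A Single Decision

**Lemma 3.** *Suppose $z=(s,a)$ is played at a step $t\le n$, with $m=m_z$. Put $d=h-h^*$ and $V=\mathrm{Var}_z(d(Y))$. On the good event,*
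$$\Delta_z+d(s)-\mathbb E_zd(Y)\le\beta+\frac V{16D},\tag{6}$$
*where*
$$\beta=4\psi_z(\theta_z)+17\eta\tau_z+\Big(\frac9{\theta_z}+69\Gamma D\Big)\frac{L_n}{m\vee1}.$$

*Proof.* The left side of (6) equals $h(s)-\mathbb E_z[R-r^*X+h(Y)]$, which is at most $\tau_z+D\le K$. This settles the case $m=0$.

For $m\ge1$, write $\theta=\theta_z$ and $L=L_m\le L_n$. Put $y=h(s)-\varepsilon$ and
$$g=\Delta_z+d(s)-\mathbb E_zd(Y)-\eta\tau_z-2\varepsilon,\qquad\zeta_i=d(Y_i)-\mathbb E_zd(Y).$$
Then $g\le K$, $|d|\le D$ and $|\zeta_i|\le2D$. Since $2\varepsilon\le L/(\theta m)$, the claim holds if $g\le0$. Assume $g>0$.

We first check that
$$w_i\le\mathbb E_zZ^\circ+\xi_i+d(Y_i)+\varepsilon.$$
If $\xi_i<K$, this follows from Lemma 2(c). If $\xi_i=K$, the right side is at least $-\tau_z-D+K-D\ge b$. Since $\mathbb E_zZ^\circ=h^*(s)-\Delta_z+\eta\tau_z$, we obtain
$$y-w_i\ge g-\xi_i-\zeta_i.$$

By Lemma 2(a), (2) holds at $y$. Choose $\lambda=\theta(b-y)/3$, which is at most one because $b-y\le2K$. The $i$th factor is then at least the arithmetic mean of the positive numbers $1+\theta g$, $1-\theta\xi_i$ and $1-\theta\zeta_i$. Comparing with their geometric mean gives
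$$m\log(1+\theta g)\le3L-\sum_i\log(1-\theta\xi_i)-\sum_i\log(1-\theta\zeta_i).$$
Now use (E3), the bound $\log(1+x)\ge x/2$ on $[0,1]$, and the bound $-\log(1-x)\le x+x^2$ for $|x|\le1/2$. They give
$$g\le4\psi_z(\theta)+16\eta\tau_z+\frac{8L}{\theta m}+\frac2m\sum_i(\zeta_i+\theta\zeta_i^2).\tag{7}$$

The function $d$ depends on the data, but (E4) controls all functions at once. Summing over the support of $P$ and applying Cauchy–Schwarz,
$$\frac2m\sum_i\zeta_i\le2\sqrt{\frac{2\Gamma LV}m}+\frac{4\Gamma DL}m\le\frac V{32D}+\frac{68\Gamma DL}m.$$
Condition (E4) also gives $\hat P\le2P+2L/m$. Since $\theta\le1/(128D)$,
$$\frac{2\theta}m\sum_i\zeta_i^2\le4\theta V+\frac{16\theta\Gamma D^2L}m\le\frac V{32D}+\frac{\Gamma DL}m.$$
Substituting both bounds in (7) and adding $\eta\tau_z+2\varepsilon$ proves (6). ∎

### C.4 Proof of Proposition 3

A convex potential absorbs the variance term in (6). Let $\Phi(x)=(x+3D)^2/(4D)$. On $[-D,D]$, its derivative lies in $[1,2]$ and its values differ by at most $3D$.

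Let $h_t$ be the function in use at step $t$, and put $d_t=\max\{h_t,-D\}-h^*$. This is always bounded by $D$, and it equals $h_t-h^*$ on the good event. Define $V_t$ and $\beta_t$ as in Lemma 3, using $d_t$. Expanding the square and applying (6), on the good event,
$$\begin{aligned}\mathbb E_{z_t}\Phi(d_t(Y))-\Phi(d_t(s_t))&\ge\Phi'(d_t(s_t))\Big(\Delta_{z_t}-\beta_t-\frac{V_t}{16D}\Big)+\frac{V_t}{4D}\\&\ge\Delta_{z_t}-2\beta_t+\frac{V_t}{8D}.\end{aligned}\tag{8}$$

The martingale differences $\nu_t=\mathbb E_{z_t}\Phi(d_t(Y))-\Phi(d_t(s_{t+1}))$ satisfy $|\nu_t|\le3D$ and have conditional variance at most $4V_t$. Whether a step is active is known before it is played. Since $e^x\le1+x+x^2$ for $x\le1$, the process
$$\exp\Big(\frac1{32D}\sum_{t\le n,\ t\text{ active}}\Big(\nu_t-\frac{V_t}{8D}\Big)\Big)$$
is a supermartingale. By Ville's inequality, with probability at least $1-\delta/2$, the inner sum never exceeds $32D\log(2/\delta)$.

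Sum (8) over the active steps. Within each phase, the terms $\Phi(d_t(s_{t+1}))-\Phi(d_t(s_t))$ telescope to at most $3D$. There are at most $SA\log_2(4n)$ phases, so
$$\sum_{t\le n}\Delta_{z_t}\le2\sum_{t\le n,\ t\text{ active}}\beta_t+32D\log(2/\delta)+3DSA\log_2(4n).$$
Each value $m$ of $m_z$ is used for at most $m\vee1$ plays of $z$. Hence the sum of $1/(m_z\vee1)$ over the plays of $z$ is at most $\log_2(4n)$, and (5) follows. ∎

## D Proof of Theorem 1

Take $\theta_z=\theta$ and $n_0=\lceil B(B+1)/\mu_*\rceil$. Then $\Lambda_{n_0}\lesssim\ell$. By Lemma 1(d) and Markov's inequality, $\mathbb P(N>n_0)\le1/B$.

Let $n^\dagger$ be the first $n\ge0$ such that (5) fails at $n+1$. This is a stopping time, because the terms with index $n+1$ are determined by the first $n$ observations. Put $M=\min\{N,n_0,n^\dagger\}$. Then (5) holds at $M$ whenever $M\ge1$, and $\mathbb P(M<N)\le2/B$. In particular,
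$$T=\mathbb E\sum_{t\le M}X_t\ge B-2.$$

Let $\gamma=8\langle\psi(\theta)\rangle+34\eta$. If $\gamma\ge r^*$, then $\mathrm{Reg}(B)\le r^*B\le\gamma B$. Otherwise, $R\ge0$, Lemma 1(a,b) and (5) give
$$\begin{aligned}\mathbb E\sum_{t\le N}R_t\ge\mathbb E\sum_{t\le M}R_t&\ge r^*T-D-\gamma(T+D)-O(J/\theta+Q)\\&\ge(r^*-\gamma)B-O(J/\theta+Q).\end{aligned}$$
This proves the general bound.

Part 1 follows from $\psi_z(\theta)\le\theta\sigma_z^2$ by optimizing over $\theta$.

For part 2, use $\phi_\theta(x+x')\le2\phi_\theta(x)+2\phi_\theta(x')$ and $\phi_\theta(x)\le\theta^{p-1}|x|^p$. Centering increases a $p$th moment by a factor of at most $2^p\le4$. With Lemma 1(c), we get
$$\langle\psi(\theta)\rangle\le8\theta^{p-1}v+4\theta r^*H.\tag{9}$$
Choose $\theta=\min\{(J/(vB))^{1/p},\sqrt{J/(r^*HB)}\}$. Here and below, zero denominators are handled by taking limits. ∎

## E Proof of Theorem 2

If all gaps vanish, Lemma 1(a) gives $\mathrm{Reg}(B)\le H$. Otherwise choose $\theta_z=\Delta_z/(32\sigma_z^2)$ when $\Delta_z>0$, and $\theta_z=\Delta_{\min}/(32\kappa)$ when $\Delta_z=0$. Define $M$ as in Appendix D, and let $G=\mathbb E\sum_{t\le M}\Delta_{z_t}$. We take expectations in (5) at $M$.

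Since $\psi_z(\theta)\le\theta\sigma_z^2$, the positive-gap steps contribute at most $G/4$ to the first sum on the right.

Split the active zero-gap steps into maximal consecutive blocks within phases. Each block begins at the start of a phase or just after a positive-gap step. The expected number of blocks begun by step $M$ is therefore at most $SA\log_2(4n_0)+G/\Delta_{\min}$. Given the past, each block has expected total $\sigma_z^2$ at most $\kappa$. These steps thus contribute at most
$$G/4+\Delta_{\min}SA\log_2(4n_0)/4.$$
The last term is $O(Q)$, because $\Delta_{\min}\le\tau_{\max}+D$.

It follows that $G\lesssim\ell\sum_z1/\theta_z+Q$. Lemma 1(a) and $T\ge B-2$ give $\mathrm{Reg}(B)\le G+D+2$. ∎

## F Proof of Theorem 3

We use Theorem 5 of Jaksch et al. (2010). For integers $S,A\ge10$, $D'\ge20\log_AS$ and $n\ge D'SA$, every algorithm has expected $n$-step regret at least $0.015\sqrt{D'SAn}$ on some MDP with $S$ states, $A$ actions, rewards in $[0,1]$ and diameter at most $D'$.

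The remaining instances share one skeleton. Let $A'=\lfloor A/2\rfloor\ge\sqrt A$, and label the states modulo $S$. For $0\le j<A'$, the *move* $j$ leads from $s$ to $A's+j$, with $X=1$ and $R=0$. The diameter is at most $\lceil\log_{A'}S\rceil\le D$. All other pairs are *loops*, which leave the state unchanged. Their number $k$ satisfies $50\le SA/2\le k\le SA$.

**Part 1.** The cited theorem with $X\equiv1$ gives the term $\sqrt{DSAB}$. For the other term we use rare long durations, in the manner of Bubeck et al. (2013). Put
$$q=k/B\le1/20,\qquad x=\big\lfloor\min\{(v/(2q))^{1/p},\,1/q\}\big\rfloor\ge4.$$
In the null model, each loop has $R=1$, and its duration is $x$ with probability $q$ and $1$ otherwise. In model $i$, loop $i$ always has duration $1$, so $r^*=1$. All these models lie in $\mathcal M_p(v)$, since $\mathbb EX^p\le1+v/2\le v$.

Durations are integers and $R\le1$, so
$$B-\sum_{t\le N}R_t\ge\sum_{t<N}(X_t-R_t),\tag{10}$$
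and each term on the right is nonnegative.

Run the policy in the null model, continuing arbitrarily past the budget. Let $t_0$ be the first step by which there have been $k_0=\lfloor k/8\rfloor$ long durations or $\lceil B/8\rceil$ moves. The durations of successive loop plays can be drawn in advance as one i.i.d. sequence. The number of long ones among the first $\lceil B/2\rceil$ is binomial with mean at least $k/2\ge25$. By Chebyshev's inequality, it is at least $k_0$ with probability at least $1/2$.

On this event, since $k_0x\le B/8$, the time used through step $t_0$ is at most
$$\lceil B/2\rceil+\lceil B/8\rceil+k_0x<B.$$
Hence $t_0<N$. Also $\sum_{t\le t_0}(X_t-R_t)\ge\min\{k_0(x-1),B/8\}=k_0(x-1)$.

Couple model $i$ to the null model by shortening the long durations of loop $i$. The two runs agree through $t_0$ unless loop $i$ has produced a long duration by then. This excludes at most $k/8$ values of $i$. Averaging (10) over $i$, some model has regret at least
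$$\tfrac7{16}k_0(x-1)\gtrsim\min\{B,\ k^{1-1/p}(vB)^{1/p}\}.$$
Taking the harder of the two families proves part 1.

**Part 2.** Suppose first that $D\ge D_0X_{\max}$. Apply the cited theorem with $D'=\lfloor D/X_{\max}\rfloor$, and multiply all durations and rewards by $X_{\max}$. The regret is $\gtrsim\sqrt{DX_{\max}SAn}$, as required.

Otherwise it suffices to prove a bound of order $X_{\max}\sqrt{SAn}$. We use the argument of Auer et al. (2002). In the null model, each loop has duration $X_{\max}$ and reward $X_{\max}\cdot\mathrm{Bernoulli}(1/2)$. In model $i$, the Bernoulli parameter of loop $i$ is raised by
$$u=\tfrac14\sqrt{k/n}\le1/(4X_{\max}).$$
Every decision other than loop $i$, including a move, then has expected regret at least $uX_{\max}$.

Let $n_i$ count the plays of loop $i$. The divergence from the null model to model $i$ is at most $4u^2\mathbb E_0n_i$. Pinsker's and Jensen's inequalities give
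$$\frac1k\sum_i\mathbb E_in_i\le\frac nk+n\sqrt{\frac{2u^2n}k}\le\frac n2.$$
Some model therefore has regret at least $uX_{\max}n/2=X_{\max}\sqrt{kn}/8$. ∎

## G Proof of Corollary 1

The lower bounds are Theorem 3, since $D_0\lesssim\log S$.

**Part 1.** Here $\mu_*=1$ and $|R-r^*X|\le X$, so Theorem 1(2) applies. Choose $b=(vB/J)^{1/p}$. By (4),
$$\eta B\le vb^{1-p}B=bJ=J^{1-1/p}(vB)^{1/p}.$$
Jensen's inequality gives $\tau_{\max}^{p-1}\le v$. Hence either $\tau_{\max}\le b$, or $bJ\ge B\ge\mathrm{Reg}(B)$. In both cases,
$$\mathrm{Reg}(B)\lesssim\sqrt{DJB}+J^{1-1/p}(vB)^{1/p}+\Gamma DJ.$$
For $B\ge DS^3A$, the last term is at most $\ell\sqrt{DSAB}$. The bound $\mathrm{Reg}(B)\le B$ always holds.

**Part 2.** Take $b=X_{\max}$ and $\delta=1/n$, so that $\eta=0$. Put $J_n=SA\Lambda_n$. Since
$$\mathbb E_z(R-r^*X)^2\le\mathbb E_zR^2+\mathbb E_zX^2\le2X_{\max}\tau_z,$$
inequality (9) gives $\langle\psi(\theta)\rangle\lesssim\theta(D+X_{\max})$. Each gap is at most $D+X_{\max}$, so the event that (5) fails contributes at most $D+X_{\max}$ in expectation. Lemma 1 with $M=n$ now yields
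$$\mathrm{Reg}^n\lesssim\theta(D+X_{\max})(nX_{\max}+D)+J_n/\theta+(X_{\max}+\Gamma D)J_n.$$
Optimizing over $\theta$ gives
$$\mathrm{Reg}^n\lesssim\sqrt{(D+X_{\max})X_{\max}J_nn}+(X_{\max}+\Gamma D)J_n.$$
For the stated range of $n$, the first term dominates up to logarithmic factors. ∎
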